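# The Minimum Delay of Symmetric Parallel Queues with Random Connectivities and Its Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Weighted Matching (MWM) is known to minimize delay when $K$ servers are matched to $N$ symmetric queues over i.i.d. Bernoulli links. We ask what this minimum delay is. A scalar recursion in the expected matching number gives a lower bound for every finite system, with an explicit error. For large sparse systems we determine the delay at all loads and find three phase transitions. First, the limiting delay curve has infinitely many corners exactly when $\lim K/N<1$ and a queue sees more than $e$ servers on average. Second, in heavy traffic the mean queue length is a resource pooling term plus an explicit multiple of $\log\min\{N,1/(1-\rho)\}$, and above mean degree $e$ this multiple jumps as $K/N$ crosses 1. Third, at $K=N$ and above mean degree $e$, the logarithmic term changes slope at $1-\rho=N^{-1/2}$.

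## I. Introduction

A designer who knows the best scheduler for a wireless access network still needs to know how well it performs. Consider $N$ queues that share $K$ servers over links redrawn in every slot. Halabian, Lambadaris and Lung [1] showed that MWM minimizes delay when arrivals and links are i.i.d. Bernoulli; full proofs appear in [2]. Their coupling compares policies without evaluating any of them. In this paper we evaluate the optimum.

We show that the delay is governed by $r(m)$, the expected size of a maximum matching between $m$ queues and the servers (Theorem 1). When the link probability is $c/N$ and $K=\lfloor\beta N\rfloor$, this function has the Karp–Sipser singularity at mean degree $e$. The queueing system meets the singularity once for every queue length, which produces infinitely many corners in the delay curve (Theorem 2). We then let $N\to\infty$ and the load $\rho\to1$ at arbitrary relative speeds. We find the exact leading term of the excess over a fully pooled system (Theorem 3).

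Delay optimality was established earlier for one server in [3] and for a server bank in [4]. For one server, Neely [5] proved order-optimal delay bounds. Alanyali and Dashouk [6] found single-server limits at fixed load, including a recursion for a policy that samples a few queues. Their work is the closest precedent for our recursion, but it involves no matching constraint.

For a fixed number of queues, the drift method [7] gives the leading heavy-traffic term of MaxWeight, and [8] bounds the remainder by $O(\log\frac1{1-\rho})$. For the present model, Theorem 3 identifies this remainder with its constant and its dependence on $N$.

Analogous questions have been studied for shortest-of-$d$ routing. The fixed-load limit is in [9], a finite-system lower bound is in [10], and the load $1-1/N$ is treated in [11]. That model has a smooth nonlinearity and none of the three transitions above.

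We borrow the matching formula of [12], [13], the tail sums of [9], the unused-service identities of [7], [15], and the two-sided exponential potential of [16]. The two-point law in the proof of Lemma 3 is a matching analogue of a theorem on square parity matrices [14].

Section II fixes the model and Section III collects known tools. Section IV contains the results and proofs, and Section V concludes.

## II. Model Description

In each slot, every queue–server pair is linked independently with probability $p\in(0,1]$. The scheduler sees the links and the queue lengths and chooses a matching among the links. Each matched nonempty queue loses one packet. Queue $m$ then receives $A_m$ packets, where arrivals are i.i.d. Bernoulli($\lambda$). MWM maximizes the total length of the matched queues and breaks ties arbitrarily.

Let $R(m)$ be the size of a maximum matching between queues $1,\dots,m$ and the servers in one slot. For $m>N$, add fictitious queues. Put
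$$r(m)=E R(m),\qquad B_m=R(m)-R(m-1),\qquad d_m=E B_m,$$
and extend $r$ by linear interpolation. Define
$$\lambda^*=r(N)/N,\qquad \rho=\lambda/\lambda^*,\qquad \delta=1-\rho,\qquad \epsilon=r(N)-N\lambda .$$
We assume $0<\rho<1$.

We list queue lengths in nonincreasing order and write $\bar x$ for the average of the coordinates of $x$. Let $X$ be the stationary state under MWM (Lemma 1), let $\hat X$ be the state one slot later, and put $Q=E\bar X$.

By [1], [2], MWM stochastically minimizes total occupancy at every time among causal policies. Hence **$Q$ is the minimum mean queue length, and $Q/\lambda$ is the minimum mean delay.** Logarithms are natural.

## III. Background

### A. Maximum Matchings

Call a vertex *free* if some maximum matching misses it. The following facts are standard [17], and they also hold with queues and servers exchanged.

- **M1:** A queue is not free if and only if it has a neighbor that is free once this queue is deleted.
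- **M2:** When a queue is added, free queues stay free and no server becomes free.
- **M3:** The non-free servers and the neighbors of the free servers form a minimum vertex cover. Its size is the matching number.

Let $\mathcal B_m$ be the set of free servers in the graph on the first $m$ queues. By M1, $B_{m+1}=1$ exactly when queue $m+1$ has a neighbor in $\mathcal B_m$. Given the links of the first $m$ queues, this has probability
$$\pi_m=1-(1-p)^{|\mathcal B_m|}.$$
By M2, the sets $\mathcal B_m$ decrease. Thus $d_{m+1}=E\pi_m$ is nonincreasing and $r$ is concave.

Deleting a queue lowers $R(m)$ by at most one, and at most $R(m)$ queues have this effect. So $R(m)$ is self-bounding, and [18, Theorem 6.12] gives
$$\operatorname{Var}R(m)\le r(m),\qquad Ee^{t(R(m)-r(m))}\le e^{t^2r(m)}\quad(|t|\le1).\tag{1}$$

### B. The Karp–Sipser Function

The *sparse regime* is $p=c/N$ and $K=\lfloor\beta N\rfloor$, with $c,\beta>0$ fixed. In this regime $r(sN)/N\to\phi(s)$ for every $s\ge0$, where
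$$\phi(s)=\min_{0<y\le1}J(s,y),\qquad J(s,y)=s(1-e^{-c\beta y})+\beta(1-y+y\log y).\tag{2}$$
This is [13, Theorem 3] for Poisson degrees of means $c\beta$ and $cs$, after the substitution $y=e^{-cst}$. Values $y<e^{-cs}$ may be included because $J$ decreases there.

By concavity, the convergence is locally uniform. Moreover, if $m/N\to s>0$, all limit points of $d_m$ lie in $[\phi'(s+),\phi'(s-)]$.

### C. Drift Conditions

We use two facts about a stationary Markov chain. If a nonnegative function has bounded increments and uniformly negative drift wherever it is large, all its moments are finite [19]. If $V,f,g\ge0$ are finite and $E[V(\hat X)\mid X]\le V(X)-f(X)+g(X)$, then $Ef(X)\le Eg(X)$ [20, Theorem 14.3.7].

## IV. Delay of MWM

### A. Finite Systems

**Lemma 1.** *Under MWM, the sorted state is a Markov chain that moves from $x$ to the sorted version of $(x-B)^++A$. It has a unique stationary law, and all moments of this law are finite.*

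*Proof.* Let $S_k$ be the number of queues of length at least $k$. The weight of a matching is the sum over $k\ge1$ of the number of matched queues among the first $S_k$. The $k$th term is at most $R(S_k)$.

Augmenting from queues $1,2,\dots$ in turn covers exactly the queues with $B_m=1$ and attains all these bounds at once. So every maximum weighted matching attains them, and it serves the same number of queues of each positive length as this matching does.

Since $x_m$ and $d_m$ are both nonincreasing, the drift of $\sum x_m^2$ is at most
$$2\sum_m(\lambda-d_m)x_m+N\le-2(\lambda^*-\lambda)\sum_m x_m+N.$$
The empty state is accessible from every state, so Foster's criterion gives a unique stationary law. Section III-C, applied to the Euclidean norm, gives the moments. ∎

Put $T_k=\sum_{j\ge k}S_j$. Service lowers $T_k$ by $R(S_k)$. Arrivals then add a binomial variable with success probability $\lambda$. Its number of trials is $N$ for $k=1$, and $S_{k-1}-R(S_{k-1})+R(S_k)$ for $k\ge2$. The drift of $T_k$ is therefore
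$$\Delta_1(S)=N\lambda-r(S_1),\qquad \Delta_k(S)=\lambda\big(S_{k-1}-r(S_{k-1})\big)-(1-\lambda)r(S_k).\tag{3}$$
In steady state, $E\Delta_k(S)=0$.

**Definition 1.** Let $Q^\circ=\frac1N\sum_{k\ge1}s_k$, where
$$r(s_1)=N\lambda,\qquad r(s_{k+1})=\frac{\lambda}{1-\lambda}\big(s_k-r(s_k)\big).\tag{4}$$

Since $r(m)\ge\lambda^*m$ on $[0,N]$, we have $\frac\lambda{1-\lambda}(m-r(m))\le\rho\, r(m)$. Also, $r$ is strictly increasing until it reaches $r(N)$. Thus (4) has a unique solution, and
$$s_k\le N\rho^k,\qquad ES_k\le N\rho^k.\tag{5}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N,K,p$ and $\rho<1$,*
$$0\le Q-Q^\circ\le C\sqrt{\frac{r(1)}{r(N)}}\;\frac{\log(2N/\delta)}{\delta^2}.$$

*Proof. Lower bound.* Suppose $Er(S_k)\ge r(s_k)$, as is true for $k=1$. Jensen's inequality gives $ES_k\ge s_k$. The function $m-r(m)$ is convex and nondecreasing, so (3) and (4) give $Er(S_{k+1})\ge r(s_{k+1})$. Hence $ES_k\ge s_k$ for all $k$.

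*Upper bound.* Put $d=r(1)$, $\theta=\sqrt{d/r(N)}$ and $\alpha=5\theta/\delta$. Note that $\lambda\le d$ and $N^{-1/2}\le\theta\le1$. If $\alpha\ge1$, the bound $Q\le1/\delta$ from (5) suffices.

Otherwise let $v_k=(1-\alpha)s_k+\alpha N$. Each $\Delta_k$ is convex, vanishes at $s$, and equals $-\epsilon$ at $(N,N,\dots)$. Hence $\theta\Delta_k(v)\le-\theta\alpha\epsilon=-5d$. Define
$$L=\lceil10\delta^{-1}\log(2N/\delta)\rceil,\qquad Z_k=T_k-\sum_{j=k}^Lv_j,\qquad \Psi=\sum_{k=1}^Le^{\theta Z_k}.$$
We average first over arrivals, using $e^\theta-1\le\theta+\theta^2$, and then over links, using (1) and Hölder's inequality. This gives
$$E[e^{\theta\hat Z_k}\mid X]\le e^{2d+\theta(Z_k+\Delta_k(S))}.$$

Write $r(S_k)-r(v_k)=b_k(S_k-v_k)$ with $0\le b_k\le d$. Since $S_k-v_k=Z_k-Z_{k+1}$, for $2\le k\le L$ we have
$$Z_k+\Delta_k(S)-\Delta_k(v)=Z_k+\lambda(1-b_{k-1})(Z_{k-1}-Z_k)+(1-\lambda)b_k(Z_{k+1}-Z_k).$$
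For $k=1$ the right side is $Z_1+b_1(Z_2-Z_1)$. These are convex combinations in which each neighbor of $Z_k$ has weight at most $d$. So whenever $T_{L+1}=0$,
$$E[\hat\Psi\mid X]\le e^{-3d}\big((1+2d)\Psi+d\big)\le e^{-d}\Psi+1-e^{-d}.\tag{6}$$

Run the stationary chain for $n=\lceil2NL/d\rceil$ slots. Let $\mathcal G$ be the event that $T_{L+1}=0$ at times $0,\dots,n$. Since $T_{L+1}=0$ implies $\Psi\le e^{2NL}$, iterating (6) gives $E[\Psi(n);\mathcal G]\le2$. Hence $E[Z_1(n);\mathcal G]\le2/\theta$.

Leaving $\{T_{L+1}=0\}$ requires an arrival at a queue of length $L$. Thus
$$\Pr(\mathcal G^c)\le ES_{L+1}+n\lambda ES_L\le4N^2L\rho^L.$$
Using $T_1\le NL+T_{L+1}$ on $\mathcal G^c$, we obtain
$$Q\le Q^\circ+\alpha L+\frac2{\theta N}+4N^2L^2\rho^L+\frac{\rho^L}\delta .$$
The last three terms are $O(\theta)$. ∎

### B. Large Systems at Fixed Load

From now on we work in the sparse regime. A queue sees about $c\beta$ servers on average.

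**Lemma 2.** *The function $\phi$ is strictly concave, with slopes in $(0,1)$. If $c\beta\le e$, it is differentiable. If $c\beta>e$, its only corner is at $s=\beta$. There $J$ has exactly two minimizers $y_-<y_+$, and $y_\pm=e^{-c\beta y_\mp}$.*

*Proof.* Put $b=c\beta$ and $\psi(y)=-e^{by}\log y$. Then $\partial_yJ=\beta e^{-by}(cs-\psi(y))$, so minimizers satisfy $\psi(y)=cs$. The one-sided derivatives of $\phi$ are the extreme values of $1-e^{-by}$ over the minimizers. Distinct values of $s$ have distinct minimizers, which gives strict concavity.

The sign of $\psi'$ is that of $-(1+by\log y)$. If $b\le e$, then $\psi$ strictly decreases and the minimizer is unique.

If $b>e$, then $\psi$ decreases, increases and decreases on three successive intervals. Critical points in the open middle interval are local maxima, and each outer interval contains at most one minimizer. Minimizers decrease as $s$ grows, so at most one $s$ has two.

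At $s=\beta$, critical points come from pairs with $x=e^{-by}$ and $y=e^{-bx}$. For such a pair,
$$J(\beta,y)=\beta(2-x-y-bxy)=J(\beta,x).\tag{7}$$
If $x=y$, then $by\,e^{by}=b>e$, so $1+by\log y=1-(by)^2<0$ and $y$ lies in the middle interval. A minimizer therefore has $x\ne y$, and (7) supplies the second one. ∎

Let $\mu=\phi(1)$, the limiting capacity per queue. For $0<\lambda<\mu$ define
$$\phi(u_1)=\lambda,\qquad\phi(u_{k+1})=\frac\lambda{1-\lambda}\big(u_k-\phi(u_k)\big),\qquad Q_\infty(\lambda)=\sum_{k\ge1}u_k .$$

**Theorem 2.** *For fixed $\lambda\in(0,\mu)$, we have $Q\to Q_\infty(\lambda)$, and $Q_\infty$ is convex.*

*If $\beta<1$ and $c\beta>e$, then $Q_\infty$ fails to be differentiable exactly on an infinite sequence $\lambda_1<\lambda_2<\cdots$ that tends to $\mu$ and is determined by $u_k(\lambda_k)=\beta$. In all other cases $Q_\infty$ is continuously differentiable.*

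*Proof.* By induction, $s_k/N\to u_k$. The limit follows from (5) and Theorem 1.

Let $\chi=\phi^{-1}$ and $f_k=\phi(u_k)$. Then
$$f_1=\lambda,\qquad f_{k+1}=\frac\lambda{1-\lambda}\big(\chi(f_k)-f_k\big).$$
The functions $\chi(t)$, $\chi(t)-t$ and $t/(1-t)$ are nonnegative, convex and strictly increasing. Products and compositions preserve these properties, so $f_k$ and $u_k=\chi(f_k)$ have them as functions of $\lambda$. Moreover, $u_k$ runs from 0 to 1 as $\lambda$ runs from 0 to $\mu$.

A convergent sum of convex functions is differentiable at an interior point if and only if every term is. If $\phi$ has no corner in $(0,1)$, the chain rule makes $Q_\infty$ differentiable, and convexity makes its derivative continuous.

By Lemma 2, the remaining case is $\beta<1$ and $c\beta>e$. Away from the points $\lambda_k$, the chain rule still applies. At $\lambda_k$, the term $u_k$ inherits the corner of $\chi$, because $f_k$ is convex with positive slopes. Finally, $u_{k+1}<u_k\le(\lambda/\mu)^k$ shows that $\lambda_k$ increases to $\mu$. ∎

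Thus a corner occurs whenever, for some $k$, the number of queues holding at least $k$ packets reaches the number of servers.

### C. Heavy Traffic

Now let $N\to\infty$ and $\delta\to0$ along an arbitrary sequence. Then $\lambda\to\mu$ and $\epsilon\asymp N\delta$. Statements below hold for large $N$. Constants may depend on $c$, $\beta$ and parameters declared fixed, but not on $N$ or $\delta$. Put
$$q=\phi'(1-),\qquad q_0=\frac{\phi'(1-)+\phi'(1+)}2,\qquad\kappa(u)=\frac{\mu(1-u)}{(1-\mu)u},$$
$$M=\min\{N,1/\delta\},\qquad\sigma^2=N\lambda(1-\lambda)+\operatorname{Var}R(N).$$
By (1), $\sigma^2\asymp N$. By Lemma 2, $1<\kappa(q)\le\kappa(q_0)$, and $q_0=q$ unless $\beta=1$ and $c>e$.

A queue served with probability $u$ moves up $\kappa(u)$ times as often as it moves down. The next lemma determines the relevant $u$ for the shortest queues. Write $w(h)=r(N)-r(N-h)$.

**Lemma 3.**

*(a) $d_N\to q_0$, and $d_m-d_{m+1}\le C/\sqrt N$ for $m\ge N/2$.*

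*(b) For fixed $u\in(0,q)$, we have $w(h)\ge uh-C\sqrt N$ for all $0\le h\le N$.*

*(c) For fixed $u>q$, there is $\eta>0$ such that $\Pr(\pi_{\lfloor(1-\eta)N\rfloor}\le u)\to1$.*

*Proof.* The process $R(m)-\sum_{i<m}\pi_i$ is a martingale with bounded increments, and $\pi_i$ is nonincreasing. Together with (1), this gives
$$\pi_{\lfloor(1-\eta)N\rfloor}\le\frac{\phi(1-\eta)-\phi(1-2\eta)}\eta+o(1)$$
in probability. Taking $\eta$ small proves (c).

Given that exactly $i$ of the first $m$ queues have a link, the law of $\pi_m$ depends only on $i$. The laws $\mathrm{Bin}(m,d_1)$ and $\mathrm{Bin}(m-1,d_1)$ are at total variation distance $O(m^{-1/2})$. This proves the second part of (a).

If $\phi$ is differentiable at 1, the remaining claims follow from $d_N\to q$ and $w(h)\ge d_Nh$. So assume $K=N$ and $c>e$.

*Step 1: fixed point equations.* Let $NV$ and $NY$ be the numbers of free queues and free servers. Let $NV'$ and $NY'$ be these numbers after queue $N$ is deleted. By M2, $V'\le V$ and $Y'\ge Y$. We have
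$$EV=1-d_N,\qquad EV'=(1-\tfrac1N)(1-d_{N-1}),\qquad E(\pi_{N-1}-\pi_N)=o(1).$$
Hence $E|V-V'|+E|Y-Y'|=o(1)$. For Lipschitz $f$, exchangeability and M1 now give
$$E[Vf(V,Y)]=E[\mathbf 1\{\text{queue }N\text{ is free}\}f(V',Y')]+o(1)=E[e^{-cY}f(V,Y)]+o(1).$$
Taking $f=V-e^{-cY}$ shows that $V-e^{-cY}\to0$ in $L^2$. By symmetry, $Y-e^{-cV}\to0$ in $L^2$.

*Step 2: only the minimizers occur.* Let $\mathcal B^j$ be the set of free servers when queue $N$ is linked to server $j$ alone. Suppose queue $N$ has distinct neighbors $j,j'\in\mathcal B_{N-1}$ with $j'\in\mathcal B^j$. Then $j'\in\mathcal B_N$, because both graphs have matching number $R(N-1)+1$.

The probability that queue $N$ has such a pair with $j'\notin\mathcal B^j$ is at most
$$p^2E\sum_j|\mathcal B_{N-1}\setminus\mathcal B^j|\le p(1-p)^{1-N}E|\mathcal B_{N-1}\setminus\mathcal B_N|=o(1).$$
The inequality holds because queue $N$ is linked to $j$ alone with probability $p(1-p)^{N-1}$. So queue $N$ has a neighbor in $\mathcal B_N$ with probability at least $E[1-(1+cY)e^{-cY}]-o(1)$. By M3 and Step 1,
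$$\mu\ge E[2-V-Y-cVY]-o(1).$$

Under any subsequential limit law, the integrand equals $J(1,Y)\ge\mu$, by (7). Hence $Y$ is a minimizer. By Lemma 2 and symmetry, $(V,Y)$ converges in law to $(y_-,y_+)$ or $(y_+,y_-)$, each with probability $1/2$. Since $q=1-y_-$ and $\phi'(1+)=1-y_+$, we get $d_N=1-EV\to q_0$.

*Step 3: proof of (b).* Let $\tilde R$ be the least size of a vertex cover that contains at least $uN$ queues. Changing the links of one queue changes $\tilde R$ by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}(\tilde R-R(N))=O(N)$.

By M3, some minimum cover contains $(1-V)N$ queues. Step 2 then gives $\Pr(\tilde R=R(N))\ge1/3$. By Chebyshev's inequality, $E\tilde R\le r(N)+C\sqrt N$.

Deleting $h$ uniformly chosen queues removes, on average, at least $uh$ vertices from the cover that defines $\tilde R$. Hence $r(N-h)\le E\tilde R-uh$. ∎

Put $\xi=A-B$, which is independent of $X$. Let $U=\sum_mB_m\mathbf 1\{X_m=0\}$ be the unused service. With $T=N\bar X$,
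$$\hat T-U=T+N\bar\xi,\qquad EU=\epsilon.\tag{8}$$
We use two changes of measure:
$$E^*[\,\cdot\,]=\frac{E[U\,\cdot\,]}\epsilon,\qquad E_a[\,\cdot\,]=\frac{E[e^{-a\bar X}\,\cdot\,]}{Ee^{-a\bar X}}.$$

**Lemma 4.** *We have $Q=\sigma^2/(2N\epsilon)+E^*\bar X+O(1)$. For fixed $a>0$,*
$$Ee^{-a\bar X}\asymp\delta M\,E^*e^{-a\bar X}.\tag{9}$$

*Proof.* Squaring (8) and taking expectations gives
$$ET=\frac{\sigma^2+\epsilon^2}{2\epsilon}+E^*[\hat T-U/2].$$
Each of $\epsilon$, $U$ and $|\hat T-T|$ is at most $N$, which proves the first claim. Exponentiating (8) gives
$$E\big[e^{-a\hat T/N}(e^{aU/N}-1)\big]=Ee^{-a\bar X}\,\big(Ee^{-a\bar\xi}-1\big).$$
The left side has order $\delta E^*e^{-a\bar X}$. Since $|\bar\xi|\le1$, the last factor has order $\epsilon/N+E\bar\xi^2\asymp1/M$. ∎

Write $z_m=x_m-\bar x$ and $\|z\|=\frac1N\sum|z_m|$. Call $F:\mathbb R^N\to[0,\infty)$ *admissible* if it is convex, symmetric and depends only on $z$.

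**Lemma 5.** *Let $F$ be admissible, $a>0$, $0<\gamma<1$ and $W\ge0$. Suppose that for all sorted $x$,*
$$E[e^{-a\bar\xi}F(x+\xi)]\le(1-\gamma)F(x)+W(x).$$
*Then $E_aF(X)\le E_aW(X)/\gamma$.*

*Proof.* Passing from $x-B$ to $(x-B)^+$ raises the $U$ smallest coordinates from $-1$ to $0$, and they remain smallest. The sum of the $m$ largest centered coordinates changes by $(m-N+U)^+-mU/N\le0$. By majorization, no admissible function increases. In particular, $v\mapsto E[e^{-a\bar A}F(v+A)]$ does not increase.

The average coordinate does not decrease in this step. So $e^{-a\bar x}F(x)$ has drift at most $e^{-a\bar x}(W-\gamma F)$ under the true chain. Apply Section III-C. ∎

For $\theta>0$, let $F_j=\sum e^{-\theta(z_{m_1}+\dots+z_{m_j})}$, where the sum runs over ordered $j$-tuples of distinct indices. Put $F_0=1$.

**Lemma 6.** *For fixed $a,\Theta>0$, $j\ge0$ and $0<\theta<\log\kappa(q)$,*
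$$E_a\big[F_je^{\Theta\|z\|}\big]\le CN^j.$$

*Proof. Step 1: a one-slot estimate.* For a constant $\Lambda>0$, put
$$\omega(t)=\sqrt{t^2+\Lambda^2},\qquad G(x)=\frac1{N^2}\sum_{m<i}\omega(x_m-x_i),\qquad g_m=\frac1N\sum_i\omega'(x_m-x_i).$$
Then $G$ is admissible and $\|z\|/2\le G\le\Lambda+\|z\|$. The $g_m$ are nonincreasing, lie in $[-1,1]$ and sum to zero. Since $\omega''\le1/\Lambda$,
$$G(x+\xi)\le G(x)+\frac1N\sum_mg_m\xi_m+\frac1\Lambda.$$
By summation by parts and (1), the linear term has variance $O(1/N)$. Its mean is $-\Gamma(x)$, where
$$\Gamma(x)=\frac1N\sum_{m<N}(g_m-g_{m+1})\big(r(m)-m\lambda^*\big)\ge0.$$
The linear term and $\bar\xi$ are bounded, and $\bar\xi\to0$ in $L^2$. So for fixed real $\tau$,
$$E\big[\Xi\,e^{\tau\bar\xi+\Theta G(x+\xi)}\big]\le\big(E\Xi+o(1)\big)\,e^{\Theta(G(x)-\Gamma(x)+1/\Lambda)},\tag{10}$$
uniformly over sorted $x$ and random variables $0\le\Xi\le C$.

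*Step 2: the case $j=0$.* Strict concavity gives $\phi'(0+)>\mu>q$. We can therefore fix $\eta\in(0,1/10)$ and $t,\gamma>0$ such that, with $n=\lceil\eta N\rceil$ and $n'=N+1-n$,
$$Ee^{t\xi_m}\le1-3\gamma\ \ (m\le n),\qquad Ee^{-t\xi_m}\le1-3\gamma\ \ (m\ge n').$$
Let $\Phi=\frac1N\sum(e^{tz_m}+e^{-tz_m})$. The function $F=\Phi e^{\Theta G}$ is log-convex, and hence admissible. By (10),
$$E[e^{-a\bar\xi}F(x+\xi)]\le e^{\Theta(G-\Gamma+1/\Lambda)}\big[(1-2\gamma)\Phi+2e^t\min\{\Phi,\ e^{tz_n}+e^{-tz_{n'}}\}\big].\tag{11}$$

Suppose first that $z_n-z_{n'}\ge2\Lambda$. Each index in $[n,n']$ contributes at least $\omega'(\Lambda)/N=1/(\sqrt2N)$ to $g_n-g_{n'}$, so $g_n-g_{n'}\ge1/3$. By strict concavity, $r(m)-m\lambda^*$ has order $N$ for $n\le m<n'$. Hence $\Gamma\ge\gamma_1$ for some $\gamma_1>0$ that does not depend on $\Theta$ or $\Lambda$.

It suffices to treat large $\Theta$, so assume $e^{-\Theta\gamma_1}(1+2e^t)\le1-2\gamma$. Then choose $\Lambda$ with $e^{\Theta/\Lambda}(1-2\gamma)\le1-\gamma$. The right side of (11) is now at most $(1-\gamma)F$.

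Suppose next that $z_n-z_{n'}<2\Lambda$. If $z_{n'}>0$, the last $n$ coordinates of $z$ average at most $-2z_{n'}$, because $\sum z_m=0$. Jensen's inequality then gives $\Phi\ge\eta e^{2tz_{n'}}$. This bound is trivial if $z_{n'}\le0$. Thus $e^{tz_n}\le C\sqrt\Phi$, and symmetrically $e^{-tz_{n'}}\le C\sqrt\Phi$. So (11) is at most
$$e^{\Theta G}\big[(1-\gamma)\Phi+C\sqrt\Phi\big]\le(1-\gamma/2)F+C'.$$
The last step uses that $G$ is bounded wherever $\Phi$ is. Lemma 5 gives $E_aF\le C$. Since $F\ge e^{\Theta\|z\|/2}$ and $\Theta$ is arbitrarily large, the case $j=0$ follows.

*Step 3: induction on $j$.* Choose $u>q$ with $e^\theta<\kappa(u)$. Take $\eta$ from Lemma 3(c), and put $m_0=\lfloor(1-\eta)N\rfloor$.

For $m>m_0$, the variable $B_m$ is at most the indicator that queue $m$ has a neighbor in $\mathcal B_{m_0}$. These indicators are conditionally i.i.d. with mean $\pi_{m_0}$. So for distinct indices above $m_0$,
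$$Ee^{-\theta(\xi_{m_1}+\dots+\xi_{m_j})}\le\big[(1-\mu+\mu e^{-\theta})(1-u+ue^\theta)\big]^j+o(1).$$
The bracket is less than 1 because $1<e^\theta<\kappa(u)$.

For $m\le m_0$ we have $-z_m\le\|z\|/\eta$. The terms of $F_j$ that contain such an index therefore total at most $jNe^{\theta\|z\|/\eta}F_{j-1}$. By (10), with $\Lambda$ large, Lemma 5 applies to
$$F=F_je^{2\Theta G},\qquad W=CNF_{j-1}e^{(2\Theta+\theta/\eta)\|z\|}.$$
The induction hypothesis gives $E_aW\le CN^j$. ∎

**Theorem 3.** *In the sparse regime, as $N\to\infty$ and $\rho\to1$ in any manner,*
$$Q=\frac{\sigma^2}{2N\epsilon}+(1+o(1))\left[\frac{\log\min\{M,\sqrt N\}}{\log\kappa(q)}+\frac{\log\max\{1,M/\sqrt N\}}{\log\kappa(q_0)}\right].$$
*Unless $\beta=1$ and $c>e$, the bracket equals $\log M/\log\kappa(q)$.*

*Proof.* By Lemma 4, it suffices to show that $E^*\bar X$ is asymptotic to the bracket. Passing to subsequences, we may treat $M\le\sqrt N$ and $M>\sqrt N$ separately.

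*Upper bound.* Fix $\vartheta>a>0$. Only empty queues contribute to $U$, so $Ue^{\vartheta\bar X}\le\sum_me^{-\vartheta z_m}$. Also, (9) gives $Ee^{-a\bar X}\le C\delta M$. By Jensen's inequality,
$$e^{(\vartheta-a)E^*\bar X}\le E^*e^{(\vartheta-a)\bar X}\le\frac{CM}N\,E_a\sum_me^{-\vartheta z_m}.\tag{12}$$
Take $\vartheta=\theta<\log\kappa(q)$. Lemma 6 with $j=1$ gives $(\theta-a)E^*\bar X\le\log M+C$. Letting $a\downarrow0$ and $\theta\uparrow\log\kappa(q)$ settles the case $M\le\sqrt N$.

For $M>\sqrt N$, keep $\theta<\log\kappa(q)$ and take $\theta<\vartheta<\log\kappa(q_0)$. By Lemma 3(a), there are $\eta,\gamma>0$ with $Ee^{-\vartheta\xi_m}\le1-2\gamma$ for $m\ge N-\eta\sqrt N$.

Fix $j\ge\vartheta/\theta$. For $h>\eta\sqrt N$ we have $F_j\ge(h/2)^je^{-j\theta z_{N+1-h}}$. Lemma 6 and Jensen's inequality give
$$E_ae^{-\vartheta z_{N+1-h}}\le C(N/h)^{\vartheta/\theta}.$$
Apply Lemma 5 to $F=\sum_me^{-\vartheta z_m}$, taking $W$ to be a constant times the terms with $h>\eta\sqrt N$. We obtain
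$$E_aF\le C\sum_{h>\eta\sqrt N}(N/h)^{\vartheta/\theta}\le C(\sqrt N)^{1+\vartheta/\theta}.$$
By (12),
$$(\vartheta-a)E^*\bar X\le\log(M/\sqrt N)+\frac\vartheta\theta\log\sqrt N+C.$$
Let $a\downarrow0$, and let $\theta$ and $\vartheta$ approach their upper limits.

*Lower bound.* Let $X_{\rm med}=X_{\lceil N/2\rceil}$, so that $X_{\rm med}-\bar X\le2\|z\|$. For fixed $t>0$, Lemma 6 gives $E_t\|z\|\le C$. Jensen's inequality and (9) then give
$$Ee^{-tX_{\rm med}}\ge C^{-1}Ee^{-t\bar X}\ge C^{-2}\delta M\,e^{-tE^*\bar X}.\tag{13}$$
It remains to bound the left side from above.

Let $H_k=N-S_k$ be the number of queues shorter than $k$. The equations $E\Delta_k=0$ read
$$Ew(H_1)=\epsilon,\qquad(1-\lambda)Ew(H_{i+1})=\epsilon+\lambda E[H_i-w(H_i)].\tag{14}$$
Now fix $\vartheta>\log\kappa(q_0)$ and $\theta>\log\kappa(q)$. Since $w(h)\ge d_Nh$ and $d_N\to q_0$, (14) gives $EH_k\le C\epsilon e^{\vartheta k}$.

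Define $u$ by $\lambda(1-u)=e^\theta(1-\lambda)u$. Then $u$ tends to a limit below $q$. Put $f(h)=w(h)-uh$. By Lemma 3(b), $f(h)\ge-C\sqrt N\,\mathbf 1\{h>0\}$ for all $h$, and $f(h)\ge N/C$ for $h\ge N/2$.

Multiply the second equation of (14) by $e^{-\theta(i-k)}$ and sum over $i\ge k$. The linear terms telescope, leaving
$$\sum_{i\ge k}e^{-\theta(i-k)}E\big[(1-\lambda)f(H_{i+1})+\lambda f(H_i)\big]=\frac\epsilon{1-e^{-\theta}}+\lambda(1-u)EH_k.$$
We have $H_i\ge N/2$ for $i>X_{\rm med}$, and $H_i=0$ for $i\le X_N$. Therefore
$$N\,Ee^{-\theta(X_{\rm med}-k)^+}\le C\epsilon e^{\vartheta k}+C\sqrt N\,Ee^{-\theta(X_N-k)^+}.\tag{15}$$

If $M\le\sqrt N$, take $k=1$. Since $\delta\ge N^{-1/2}$, (15) gives $Ee^{-\theta X_{\rm med}}\le C\delta$. Then (13) gives $\theta E^*\bar X\ge\log M-C$. Let $\theta\downarrow\log\kappa(q)$.

If $M>\sqrt N$, take
$$k=1+\lfloor\vartheta^{-1}\log(M/\sqrt N)\rfloor,\qquad \ell=k+\theta^{-1}\log\sqrt N.$$
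Then $\epsilon e^{\vartheta k}\le C\delta M\sqrt N$ and $\ell\asymp\log N$. Fix $t\in(0,\theta]$ with $t\ell\le\log\sqrt N$. Put $\theta_1=\frac12\log\kappa(q)$ and fix $0<a\le\min\{t,\theta_1\}$.

Checking the ranges $x\le k$, $k\le x\le\ell$ and $x\ge\ell$ shows that
$$e^{t(\ell-x)}\le\sqrt N\,e^{-\theta(x-k)^+}+e^{a(\ell-x)}\qquad(x\ge0).$$
Also $e^{-\theta(x-k)^+}\le e^{a(\ell-x)}$. Using (15) and $X_{\rm med}\ge X_N$, we get
$$e^{t\ell}Ee^{-tX_{\rm med}}\le C\delta M+Ce^{a\ell}Ee^{-aX_N}.$$
By (9), Jensen's inequality and Lemma 6 with $j=1$ and exponent $\theta_1$,
$$Ee^{-aX_N}=Ee^{-a\bar X}\,E_ae^{-az_N}\le C\delta M\,N^{a/\theta_1}.$$
Combining the last two bounds with (13) gives
$$E^*\bar X\ge\ell-\frac at\Big(\ell+\frac{\log N}{\theta_1}\Big)-C.$$
Let $a\downarrow0$, and then let $\theta$ and $\vartheta$ approach their lower limits. ∎

The first term of Theorem 3 has order $1/(N\delta)$. It is the heavy-traffic occupancy, divided by $N$, of a single pooled queue that may serve $R(N)$ packets in every slot. The bracket is the unavoidable cost of keeping the queues separate. It stops growing at $1-\rho=1/N$.

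For $c>e$, the proof of Lemma 2 shows that $q$ jumps from $1-y_+$ to $1-y_-$ as $\beta$ crosses 1, although the capacity $\mu$ is continuous. The effect is large. For $c=4$ and $\beta=1$, we have $y_-\approx0.0280$ and $y_+\approx0.8941$, and the coefficient of $\log\frac1{1-\rho}$ is as follows.

| Regime ($c=4$) | Coefficient |
|---|---|
| $\beta\uparrow1$ | $\approx0.17$ |
| $\beta\downarrow1$ | $\approx4.2$ |
| $K=N$ and $1-\rho\ge N^{-1/2}$ | $\approx4.2$ |
| $K=N$ and $N^{-1}\le1-\rho<N^{-1/2}$ | $\approx0.28$ |

## V. Conclusions

We determined the delay achieved by the optimal policy of [1]. A scalar recursion bounds it for every finite system and is asymptotically exact for large sparse systems at fixed load. In heavy traffic, the mean queue length exceeds the resource pooling term by an explicit logarithmic term. Above mean degree $e$, the structure of maximum matchings produces infinitely many corners when $\beta<1$, a jump in the logarithmic coefficient at $\beta=1$, and a change of slope at $1-\rho=N^{-1/2}$ when $K=N$.

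We have not determined whether the error in Theorem 3 is bounded. Nor have we treated heavy traffic in the window $0<|K-N|=o(N)$ when $c>e$.
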